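# Stepwise estimation of vine copulas with more parameters than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vine copula in $d$ dimensions has about $d^2/2$ parameters. Existing theory for the stepwise maximum likelihood estimator needs this number to be negligible compared with the sample size $n$. We lift this restriction for correctly specified vines of arbitrary structure whose dependence parameters decay summably over the trees. For smooth pair copulas, the estimator is consistent in the maximum norm if $d=o(n^{2/3})$. If each estimate is rounded to a fine grid, $d\ln d=o(n)$ suffices. The rate $\sqrt{\ln d/n}$ holds if $d^2\ln d=O(n)$, and asymptotic normality holds if $d^2(\ln d)^2=o(n)$. The previous explicit conditions, obtained for a single family, were $d^4\ln d=o(n)$ and $d^6(\ln d)^2=o(n)$. For Gaussian vines of polynomially growing dimension we find the exact threshold: the rate $\sqrt{\ln d/n}$ holds if and only if $\limsup d/n<1$.

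## 1. Introduction

Vine copulas build a multivariate distribution from bivariate copulas arranged in a sequence of trees [4, 11]. They are usually fitted by the stepwise method of Aas et al. [1], in which the pair copulas of one tree are estimated separately and then used to transform the data for the next tree. This is cheap even for hundreds of variables. However, each estimate inherits errors from the preceding trees, and the number of parameters $p_n\asymp d_n^2$ easily exceeds $n$.

The asymptotics for fixed dimension are due to Hobæk Haff [10]. Results for diverging dimension, which are needed for example in model selection [13], were obtained by Gauss and Nagler [9], following their work on general estimating equations [8]. Their main theorem gives a root of the stepwise estimating equations within weighted maximum distance $O_p(\sqrt{\ln p_n/n})$ of the target. For an untruncated vine, its assumptions force $p_n=o(n)$. They are verified for Farlie–Gumbel–Morgenstern (FGM) vines with parameters bounded by $(t+1)^{-k}$ in tree $t$, $k>1$, provided $d_n^4\ln d_n=o(n)$. The simulations in [9] suggest that Gaussian vines can be estimated even when $d_n$ is proportional to $n$. To our knowledge, no consistency result for untruncated vines with $p_n\ge n$ is available.

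We provide such results. The table lists the growth conditions for untruncated vines with summable dependence. The smooth families include FGM, Frank, Plackett and Ali–Mikhail–Haq (AMH).

| Conclusion | Condition in [9] | Condition here |
|---|---|---|
| Consistency, smooth families | $d^4\ln d=o(n)$ (FGM) | $d=o(n^{2/3})$; with rounding, $d\ln d=o(n)$ |
| Rate $\sqrt{\ln d/n}$, smooth families | $d^4\ln d=o(n)$ (FGM) | $d^2\ln d=O(n)$ |
| Asymptotic normality, smooth families | $d^6(\ln d)^2=o(n)$ (FGM) | $d^2(\ln d)^2=o(n)$ |
| Rate $\sqrt{\ln d/n}$ with ranks, smooth families | at least $d^{3+4b}(\ln d)^2=O(n)$, $b>0$ | $d^2\ln d=o(n)$ |
| Rate $\sqrt{\ln d/n}$, Gaussian | $d^4=o(n)$ (numerical check) | $\limsup d/n<1$, sharp |

Our argument avoids uniform control of the estimating equations over all parameters. Given the data on its conditioning variables, a pseudo-observation produced by tree $t$ depends on only $t$ estimated pair copulas, and its error is controlled by a conditional likelihood ratio. Because copulas have uniform margins, earlier errors affect this ratio only to second order. The likelihood ratio is handled by the Hellinger affinity method of Barron and Cover [3] and Zhang [15]. For Gaussian vines we use the distribution theory of sample partial correlations [2, 7] and a determinant factorization familiar from [12].

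Section 2 fixes the notation, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Background

### 2.1. Regular Vines and Vine Copulas

A regular vine on $\{1,\dots,d\}$ has edge sets $E_1,\dots,E_{d-1}$. Each $e\in E_t$ carries a label $(a,b;D)$ with $|D|=t-1$ and a family of copula densities $c_e(\cdot,\cdot;\theta)$, $\theta\in\Theta_e$. Edges may be read in either orientation, and $D\cup a$ stands for $D\cup\{a\}$.

Let $\mathbf U$ follow the vine copula with parameter $\theta^*=(\theta_e^*)$. Let $U_{a|D}$ be the conditional distribution function of $U_a$ given $\mathbf U_D$, evaluated at $U_a$. We use three standard facts [4, 5].

First, given $\mathbf U_D$, the pair $(U_{a|D},U_{b|D})$ has density $c_e(\cdot,\cdot;\theta_e^*)$, and
$$U_{a|D\cup b}=h_e(U_{a|D},U_{b|D};\theta_e^*),\qquad h_e(u,v;\theta)=\int_0^u c_e(z,v;\theta)\,dz.\tag{1}$$
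We call $(a|D)$ a *conditional variable of level* $|D|$ if $D=\emptyset$ or if it arises from (1). There are $d^2$ of them.

Second, a conditional variable $(a|D)$ of level $t$ has a *chain*. This is an ordering $b_1,\dots,b_t$ of $D$ such that $e_l=(a,b_l;D_{l-1})\in E_l$, where $D_l=\{b_1,\dots,b_l\}$.

Third, for any edge $(a,b;D)$, the edges whose labels lie in $D\cup a\cup b$ form a regular vine. This *sub-vine* describes the distribution of those variables.

### 2.2. The Stepwise Estimator

Let $\mathbf U_1,\dots,\mathbf U_n$ be independent copies of $\mathbf U$, and put $u_{a|D}=(U_{i,a|D})_{i\le n}$. Functions act entrywise on such vectors, $\mathbb P_n$ averages the entries, and $\|x\|_n^2=\mathbb P_nx^2$. Write $\ell_e=\ln c_e$ and $s_e=\nabla_\theta\ell_e$.

Starting from $\hat u_{a|\emptyset}=u_{a|\emptyset}$, the stepwise estimator is computed tree by tree:
$$\hat\theta_e=\arg\max_{\theta\in\Theta_e}\mathbb P_n\ell_e(\hat u_{a|D},\hat u_{b|D};\theta),\qquad \hat u_{a|D\cup b}=h_e(\hat u_{a|D},\hat u_{b|D};\hat\theta_e).\tag{2}$$
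Ties are broken lexicographically. Let $\mathcal F_I$ be the $\sigma$-field generated by $\{U_{ij}:i\le n,\ j\in I\}$. By induction,
$$\hat u_{a|D}\ \text{ is }\ \mathcal F_{D\cup a}\text{-measurable}.\tag{3}$$

Let $U_{a|D}(\theta)$ result from running (1) with $\theta$ in place of $\theta^*$. Let $\phi(\mathbf U;\theta)$ stack the scores $\phi_e=s_e(U_{a|D}(\theta),U_{b|D}(\theta);\theta_e)$, and put $J=\mathbb E\nabla_\theta\phi(\mathbf U;\theta^*)$. If all maximizers in (2) are interior, then $\mathbb P_n\phi(\hat\theta)=0$.

## 3. Theoretical Results

Throughout, $d_n\to\infty$ and $r_n=\sqrt{\ln d_n/n}$. The structure, the families and $\theta^*$ may depend on $n$. We fit the first $\tau_n\le d_n-1$ trees. The *full vine* is the case $\tau_n=d_n-1$.

### 3.1. Known Margins

We first explain why the general theorem cannot simply be sharpened. Theorem 1 of [9] concerns arbitrary estimating equations $\mathbb P_n\phi(\theta)=0$. With unit weights, its assumptions are as follows.

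Conditions (A1) and (A2) ask that the largest variance $\sigma_n^2$ of the entries of $\phi(\theta^*)$ is bounded, and that $\|\phi(\theta^*)\|_\infty^2>\sigma_n^2n/(4\ln p_n)$ has probability $o(1/n)$. Condition (A3) asks that $\operatorname{sign}(\Delta_j)\,\mathbb E\phi_j(\theta^*+\Delta)\le-c|\Delta_j|$ on the $j$-th pair of faces of a small cube. Condition (A4) contains the requirement
$$M_n^2(k_n+\ln p_n)=o(n).$$
Here $M_n^2$ bounds $\mathbb E\|\nabla\phi_j\|_1^2$, and $k_n$ is the largest number of parameters entering one equation. Since (A3) keeps $M_n$ away from zero, this forces $k_n=o(n)$. That restriction cannot be dropped.

**Proposition 1.** *There are smooth triangular estimating equations that satisfy (A1)–(A3) with unit weights, $\|\nabla\phi_j\|_1\le25$, $k_n\le2n+1$ and $p_n=O(n\ln n)$, and whose unique solution has $\|\hat\theta-\theta^*\|_\infty\ge1$ for every sample.*

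In a full vine, the last equation involves all parameters, so $k_n\asymp d_n^2$. Moreover, $M_n\gtrsim d_n$ for FGM and Gaussian vines even at independence, because each of the $d_n-2$ edges in a chain of maximal length below the last edge contributes a derivative of order one. With bounded weights, (A4) then needs $d_n^4=o(n)$. We therefore use the likelihood structure of the vine.

#### 3.1.1. Consistency

The next two assumptions are imposed on all fitted edges, with a constant $K\ge1$ that does not depend on $n$.

**(B1)** The set $\Theta_e\subset\mathbb R^{m_e}$, $m_e\le K$, is convex and compact with diameter at most $K$. It contains $0$ and the ball of radius $1/K$ around $\theta_e^*$. We have $\ell_e(\cdot,\cdot;0)=0$, and the partial derivatives of $\ell_e$ up to order three are continuous and bounded by $K$ on $[0,1]^2\times\Theta_e$.

**(B2)** For all $\theta\in\Theta_e$,
$$\mathbb E[\ell_e(U_{a|D},U_{b|D};\theta_e^*)-\ell_e(U_{a|D},U_{b|D};\theta)]\ge\|\theta-\theta_e^*\|^2/K.$$

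The simplifying assumption is not needed in Section 3.1. The density $c_e$ may have $\mathbf U_D$ as a further argument, which we suppress, as long as (B1) holds uniformly in it.

Both assumptions concern one pair copula at a time. They hold for the FGM and AMH families on compact subintervals of $(-1,1)$. They also hold on compact intervals for the Frank family and for the Plackett family parameterized by the log odds ratio. In each case the interval must contain $0$, and the true parameters must stay away from its endpoints. Indeed, these densities are smooth and positive on the closed square, which gives (B1). The four copulas take the values
$$\tfrac14+\tfrac{\theta}{16},\qquad \tfrac1{4-\theta},\qquad \tfrac14+\tfrac1\theta\ln\cosh\tfrac\theta4,\qquad \tfrac1{2+2e^{-\theta/2}}$$
at $(1/2,1/2)$. These functions of $\theta$ have positive derivatives, so Pinsker's inequality gives (B2).

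Let $\eta_t\le K$ be an upper bound for $\max_{e\in E_t}\|\theta_e^*\|$, and put $H_t=\eta_1+\dots+\eta_t$. The main case is the following.

**(B3)** The sequence $(\eta_t)$ does not depend on $n$, and it is nonincreasing and summable.

This implies $\eta_t=O(1/t)$, and it covers the FGM vines of [9].

We also consider the *rounded* stepwise estimator. It replaces each maximizer in (2) by a nearest point of $\Theta_e\cap\omega_n\mathbb Z^{m_e}$ before the data are transformed. The mesh is any sequence with $d_n^{-K}\le\sqrt n\,\omega_n\le1$. Discretizing an estimator in this way is a device of Le Cam; see [14, Section 5.7].

**Theorem 1 (Consistency with known margins).** *Assume (B1) and (B2). There are constants $L,C$, depending only on $K$, with the following property. Put*
$$\varepsilon_t^2=e^{LH_t}\Big(\frac{t\ln d_n}{n}+\frac{t^3}{n^2}\Big),$$
*and suppose that $\varepsilon_{\tau_n}\to0$. Then, with probability $1-O(1/d_n)$,*
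$$\|\hat\theta_e-\theta_e^*\|\le C\,(r_n+\eta_t\varepsilon_t+\varepsilon_t^2)\qquad\text{for all }t\le\tau_n,\ e\in E_t.$$
*For the rounded estimator, the same holds with the term $t^3/n^2$ deleted from $\varepsilon_t^2$.*

*In particular, for the full vine under (B1)–(B3),*
$$\|\hat\theta-\theta^*\|_\infty=O_p\Big(\sqrt{\frac{\ln d_n}{n}}+\frac{d_n\ln d_n}{n}+\frac{d_n^3}{n^2}\Big)\qquad\text{if }d_n=o(n^{2/3}).$$
*The rounded estimator satisfies this bound without the last term whenever $d_n\ln d_n=o(n)$.*

Thus $p_n=o(n^{4/3})$ parameters can be estimated consistently, and $p_n=o(n^2/\ln^2n)$ with rounding. The rate $r_n$ of [9] holds as soon as $d_n^2\ln d_n=O(n)$. The theorem concerns the global maximizers in (2), whereas [9] establishes the existence of a consistent root.

The first part needs no decay. If $\eta_t=O(1/t)$, it gives consistency for $d_n\le n^c$ with some $c>0$. If $\eta_t$ is merely bounded and $\ln d_n=O(\ln n)$, it gives consistency in the first $c\ln n$ trees.

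#### 3.1.2. Asymptotic Normality

**Theorem 2 (Asymptotic normality with known margins).** *Consider the full vine under (B1)–(B3), and let $d_n^2(\ln d_n)^2=o(n)$. Then*
$$\big\|J(\hat\theta-\theta^*)+\mathbb P_n\phi(\theta^*)\big\|_\infty=o_p(n^{-1/2}).$$
*Hence, if $A_n\in\mathbb R^{q\times p_n}$ has bounded absolute row sums and $A_n\operatorname{Cov}[\phi(\mathbf U;\theta^*)]A_n^\top\to\Sigma$, then*
$$\sqrt n\,A_nJ(\hat\theta-\theta^*)\to_d\mathcal N(0,\Sigma).$$

For FGM vines and the same matrices $A_n$, this limit is obtained in [9] under $d_n^6(\ln d_n)^2=o(n)$.

### 3.2. Nonparametric Estimation of Margins

If the continuous margins are unknown, (2) is started from the ranks divided by $n+1$. Denote the resulting estimator by $\hat\theta_X$. Property (3) still holds.

**Theorem 3 (Consistency with nonparametric estimation of margins).** *Consider a simplified vine under (B1)–(B3). If $\tau_n^2\ln d_n=o(n)$, then $\|\hat\theta_X-\theta^*\|_\infty=O_p(r_n)$, where the norm runs over the fitted trees.*

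### 3.3. Gaussian Vines

Gaussian pair copulas violate (B1), but their linear structure permits a complete answer. Now $\Theta_e=(-1,1)$, and $\theta_e^*$ is a partial correlation. The maximizers in (2) exist almost surely in all trees $t<n$. In later trees the estimates may be defined arbitrarily. No rounding is used.

**Theorem 4 (Sharp threshold for Gaussian vines).** *Consider a full Gaussian vine of arbitrary structure with known margins. Assume (B3) with $\eta_1<1$, and $\ln d_n=O(\ln n)$.*

1. *If $\limsup d_n/n<1$, then $\|\hat\theta-\theta^*\|_\infty=O_p(r_n)$.*
2. *Along any subsequence with $\liminf d_n/n\ge1$, we have $\|\hat\theta-\theta^*\|_\infty/r_n\to\infty$ in probability.*
3. *If $e_n\in E_{t_n}$ with $t_n\to\infty$ and $t_n/n\to y\in[0,1)$, then $\sqrt n(\hat\theta_{e_n}-\theta_{e_n}^*)\to_d\mathcal N(0,1/(1-y))$.*

Part 1 allows $p_n\asymp n^2$. It covers the design $n=25d$, $\theta_t^*=0.5^t$ simulated in [9]. Part 2 holds for every structure and every admissible parameter sequence. Part 3 measures the cost of the earlier trees, since an estimator that knew the true conditional variables would have limiting variance one.

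## 4. Discussion

When dependence decays summably, the accuracy of the stepwise estimator is governed by the number of trees. The number of parameters can be far larger than the sample size.

Our results assume correct specification and a given structure. They do not contain the theorems of [9] for arbitrary estimating equations, and Proposition 1 shows that some additional structure is necessary. Assumption (B1) also excludes tail-dependent families such as Gumbel and Student's $t$.

Two questions remain open for the smooth families. We do not know whether rounding is needed for $n^{2/3}\lesssim d_n\ll n/\ln n$. We also do not know whether the term $d_n\ln d_n/n$ in Theorem 1 can be removed, as it can for Gaussian vines.

## Appendix A. Proofs of the Main Results

We write $d,r,\tau$ for $d_n,r_n,\tau_n$ and take $n$ large. The positive constants $c,C$ may change from line to line. They depend only on $K$ and, where (B3) is assumed, on the sequence $(\eta_t)$. Lemmas 1–4 are stated and proved in Appendix B.

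Since $\ell_e(\cdot,\cdot;0)=0$, assumption (B1) gives
$$|\partial_u^j\partial_v^k\ell_e|\le C\|\theta\|\quad(0\le j+k\le2),\qquad|\partial_uh_e-1|+|\partial_vh_e|\le C\|\theta\|.\tag{4}$$
All derivatives of $h_e$ up to order two are bounded by $C$.

### A.1. Proof of Theorem 1

Apply Lemma 1 to every fitted edge, with $(u',v')=(\hat u_{a|D},\hat u_{b|D})$. Apply Lemma 2 to every conditional variable of level $1,\dots,\tau$, with $v_l'=\hat u_{b_l|D_{l-1}}$. Both choices are allowed by (3), which also holds for the rounded estimator. All conclusions hold simultaneously with probability $1-O(1/d)$, and we work on this event.

Define
$$\zeta_t=\max_{(a|D):\,|D|\le t}\|\hat u_{a|D}-u_{a|D}\|_n,$$
so that $\zeta_0=0$. Suppose that $t\le\tau$ and
$$r+2\zeta_{t-1}\le c_0,\tag{5}$$
with $c_0$ from Lemma 1. Then Lemma 1(ii) applies to all edges in the first $t$ trees. After decreasing $c_0$, their maximizers lie within $1/(4K)$ of the true values. Rounding moves a maximizer by at most $\sqrt{K/n}$, so in both cases $\|\hat\theta_e-\theta_e^*\|\le1/(2K)$.

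Fix $(a|D)$ of level $t$ and use the notation of Lemma 2. Let $\hat\vartheta$ collect the estimates along the chain, and put $\Delta=\hat\vartheta-\vartheta^*$. Then $u_l(\hat\vartheta)=\hat u_{a|D_l}$. If $Q_l$ denotes the objective in (2) for the edge $e_l$, then
$$W(\hat\vartheta)=\|\hat u_{a|D}-u_{a|D}\|_n^2+\sum_{l\le t}\big[Q_l(\hat\vartheta_l)-Q_l(\vartheta_l^*)\big]+\sum_{l\le t}\big[Q_l(\vartheta_l^*)-\mathbb P_n\ell_{e_l}(u_{l-1},v_l;\vartheta_l^*)\big].$$
Lemma 1(ii) bounds the first sum from below, and Lemma 1(i) bounds the second. Hence
$$W(\hat\vartheta)\ge\|\hat u_{a|D}-u_{a|D}\|_n^2+c\|\Delta\|^2-Ctr^2-C\sum_{l\le t}\eta_l\zeta_{l-1}^2.\tag{6}$$

On the other hand, $\|\Delta\|_1\le\sqrt{Kt}\,\|\Delta\|$. Lemma 2(a) and Young's inequality give, with the same $c$,
$$W(\hat\vartheta)\le c\|\Delta\|^2+C(1+H_t)tr^2+Ct^3/n^2.\tag{7}$$
For the rounded estimator, Lemma 2(b) gives (7) without the last term.

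Combining (6) and (7), at level $t$ and at all lower levels, yields
$$\zeta_s^2\le C(1+H_s)\Big(sr^2+\frac{s^3}{n^2}\Big)+C\sum_{l\le s}\eta_l\zeta_{l-1}^2,\qquad s\le t.$$
The first term is nondecreasing in $s$. The discrete Gronwall inequality therefore gives
$$\zeta_t^2\le C(1+H_t)e^{CH_t}(tr^2+t^3/n^2)\le C\varepsilon_t^2\tag{8}$$
for $L=C+1$. The constants do not depend on $t$. Since $\varepsilon_\tau\to0$, (8) implies (5) with $t+1$ in place of $t$. By induction, (8) holds for all $t\le\tau$. Lemma 1(ii) now gives the first assertion. For the rounded estimator, the cubic term is absent throughout.

Under (B3), $H_t$ and $t\eta_t$ are bounded, and $t\le n$. Thus $\eta_t\varepsilon_t\le C(r/\sqrt t+\sqrt t/n)\le Cr$, which gives the remaining assertions. ∎

### A.2. Proof of Theorem 2

Now let $\Delta=\hat\theta-\theta^*$. On the event of the previous proof, $\|\Delta\|_\infty\le Cr$, $\zeta_t\le C\sqrt t\,r$ and $\mathbb P_n\phi(\hat\theta)=0$. For $e=(a,b;D)\in E_t$ we bound
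$$T_e=\mathbb P_n\phi_e(\theta^*)+(J\Delta)_e.$$
Dots denote derivatives in $\theta$ in a fixed direction $\xi$ with $\|\xi\|_\infty\le1$. By (1),
$$\dot U_{a|D\cup b}=\partial_uh_e\,\dot U_{a|D}+\partial_vh_e\,\dot U_{b|D}+\xi_e^\top\nabla_\theta h_e.\tag{9}$$

*Trees $t\le(\ln d)^2$.* Let $N_l$ and $N_l'$ be the suprema of $|\dot U|$ and $|\ddot U|$ over the conditional variables of level $l$, all data points, and the segment from $\theta^*$ to $\hat\theta$. With $g_l=1+C(\eta_l+r)$, (4) and (9) give
$$N_l\le g_lN_{l-1}+C,\qquad N_l'\le g_lN_{l-1}'+C(1+N_{l-1}^2).$$
The product $\prod_{l\le t}g_l$ is bounded. Hence $\|\dot\phi_e\|\le Ct$ and $\|\ddot\phi_e\|\le Ct^3$.

By Hoeffding's inequality and a union bound over at most $Cd^4$ entries, with probability tending to one every entry of $\mathbb P_n\nabla\phi_e(\theta^*)$ is within $Ctr$ of its mean, for all these edges. Only $O(t^2)$ parameters enter $\phi_e$. A Taylor expansion of $\mathbb P_n\phi_e(\hat\theta)=0$ thus gives
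$$\|T_e\|\le Ct^3r^2\le C(\ln d)^7/n=o(n^{-1/2}).$$

*Trees $t>(\ln d)^2$.* We evaluate (9) at $\theta^*$. Since $\int_0^1h_e(u,v;\theta)\,dv=u$, we have $\int_0^1\nabla_\theta h_e\,dv=0$. For an edge in tree $l$, the last term of (9) therefore has conditional mean $O(\eta_l)$ given $\mathbf U_{D\cup a}$. Its centered version is orthogonal to $\dot U_{a|D}$.

Let $\bar N_l$ be the largest $L_2$ norm of $\dot U$ at level $l$. Using (4), we obtain
$$\bar N_l\le(\bar N_{l-1}^2+C)^{1/2}+C\eta_l(1+\bar N_{l-1})\le(1+C\eta_l)(\bar N_{l-1}^2+C)^{1/2}.$$
So $\bar N_l^2\le Cl$. With $I_e$ as in Lemma 1, (10) below now gives
$$(J\xi)_e=-I_e\xi_e+\mathbb E\big[\partial_us_e\,\dot U_{a|D}+\partial_vs_e\,\dot U_{b|D}\big]=-I_e\xi_e+O(\eta_t\sqrt t),$$
uniformly in $\xi$. Combining this with Lemma 1(ii),
$$\|T_e\|\le C(\eta_t\sqrt t\,r+tr^2)\le C\Big(\frac r{\ln d}+\frac{d\ln d}n\Big)=o(n^{-1/2}).$$

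This proves the expansion. The vectors $A_n\phi(\mathbf U_i;\theta^*)$ are independent, centered and uniformly bounded, so the Lindeberg–Feller theorem gives the limit. ∎

### A.3. Proof of Theorem 3

Hats now refer to the rank-based recursion, and $\zeta_t$ is defined as before. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_a\|\hat u_{a|\emptyset}-u_{a|\emptyset}\|_\infty\le Cr$ with probability tending to one.

Apply Lemma 2 with $v_l'=\hat u_{b_l|D_{l-1}}$, and put $\tilde u_{a|D}=u_t(\hat\vartheta)$. This vector results from the same transformations as $\hat u_{a|D}$, applied to the true margin instead of the ranks. It is $\mathcal F_{D\cup a}$-measurable. Apply Lemma 1 to every oriented edge twice, with $(\hat u_{a|D},\hat u_{b|D})$ and with $(\tilde u_{a|D},\hat u_{b|D})$. Call the two objectives $Q$ and $\tilde Q$. All these events together have probability tending to one.

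Assume inductively that (5) holds, and that $\|\hat\theta_e-\theta_e^*\|\le\min\{1/\tau,1/(2K)\}$ in the first $t$ trees. For $t=1$, this follows from $\zeta_0\le Cr$, Lemma 1(ii) and $\tau r\to0$.

By (4), the composed transformations along a chain of length at most $t$ have Lipschitz constant at most $\exp\{C(H_t+1)\}\le C$. Hence $\|\tilde u_{a|D}-\hat u_{a|D}\|_\infty\le Cr$ up to level $t$. As $\partial_us_e$ is bounded, each edge in the first $t$ trees satisfies
$$\tilde Q(\hat\theta_e)-\tilde Q(\theta_e^*)\ge Q(\hat\theta_e)-Q(\theta_e^*)-Cr\|\hat\theta_e-\theta_e^*\|\ge c\|\hat\theta_e-\theta_e^*\|^2-Cr^2.$$

Together with Lemma 1(i) for $\tilde Q$, this gives (6) with $\tilde u_{a|D}$ in place of $\hat u_{a|D}$. The bound (7) is unchanged, and $t^3/n^2\le tr^2$. Therefore
$$\zeta_s^2\le Csr^2+C\sum_{l\le s}\eta_l\zeta_{l-1}^2,\qquad1\le s\le t,$$
and Gronwall's inequality gives $\zeta_t^2\le Ctr^2$.

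It follows that (5) holds for $t+1$. By Lemma 1(ii), the errors in tree $t+1$ are at most $C(r+\eta_{t+1}\sqrt t\,r+tr^2)\le Cr$. Since $\tau r\to0$, this closes the induction and proves the theorem. ∎

### A.4. Proof of Theorem 4

We use the notation of Appendix B.2. Part 1 is immediate from Lemma 4.

For part 3, apply Lemma 4 to the sub-vine of $e_n$, which has $t_n+1$ variables. With probability tending to one,
$$\sqrt n\,|\hat\theta_{e_n}-R_{e_n}|\le C\big(\eta_{t_n}\sqrt{\ln(t_n+1)}+n^{-1/8}\big)\to0.$$
The variable $R_{e_n}$ is distributed as the uncentered correlation of $\nu=n-t_n+1$ normal pairs with correlation $\theta_{e_n}^*\to0$. The central limit theorem and the delta method give $\sqrt\nu(R_{e_n}-\theta_{e_n}^*)\to_d\mathcal N(0,1)$, and $\nu/n\to1-y$.

For part 2, fix $\gamma\in(0,1/4)$ and put $m=\lfloor(1-\gamma)n\rfloor-1$. Choose a conditional variable $(a|D)$ of level $m$, with chain $e_1,\dots,e_m$, and apply Lemma 4 to the sub-vine on $D\cup a$. Consider the indices $(1-2\gamma)n\le l\le m$. There are at least $\gamma n/2$ of them, and they satisfy $\eta_l\le C/n$ and $\nu_l=n-l+1\in[\gamma n,3\gamma n]$. With probability tending to one, for all these $l$,
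$$|\hat\theta_{e_l}-\theta_{e_l}^*|\ge|R_{e_l}|-Cn^{-5/8}.$$

On the event $\Omega_l'=\Omega_{D_{l-1}\cup a}\cap\Omega_{D_l}\in\mathcal G_{e_l}$, we have $|\kappa_{e_l}|\le C$. By Lemma 3, the conditional density of $R_{e_l}$ at $x$ is then at least $c\sqrt{\nu_l}(1-x^2)^{\nu_l/2}$. Integrating over $\sqrt{\ln n}\le\sqrt{\nu_l}\,x\le\sqrt{\ln n}+1$ gives
$$\mathbb P\big(|R_{e_l}|\ge\sqrt{\ln n/\nu_l}\ \big|\ \mathcal G_{e_l}\big)\ge n^{-1/2-o(1)}\ge n^{-2/3}\qquad\text{on }\Omega_l'.$$

For $k<l$, both $R_{e_k}$ and $\Omega_k'$ are $\mathcal G_{e_l}$-measurable. By successive conditioning, the probability that all $\Omega_l'$ occur and none of these exceedances does is at most $(1-n^{-2/3})^{\gamma n/2}\to0$. By (13), all $\Omega_l'$ occur with probability tending to one. Hence
$$\mathbb P\Big(\|\hat\theta-\theta^*\|_\infty\ge\tfrac12\sqrt{\ln n/(\gamma n)}\Big)\to1.$$
Since $\gamma$ is arbitrary and $\ln d_n=O(\ln n)$, part 2 follows. ∎

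### A.5. Proof of Proposition 1

Later equations will overfit the sample revealed by earlier ones, as in adaptive data analysis [6]. An observation is a pair $(Y,Z)$, where $Y$ is uniform on $\{1,\dots,2n\}$ and $Z$ is a symmetric random sign. Choose a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $|\psi'|\le2$. Put $\beta_t=2^t/(2n)$ and $T=\lceil\log_2(2n)\rceil$.

For $j\le2n$ and $0\le t<T$, define
$$\phi_\circ=Z-\theta_\circ,\qquad\phi_{0,j}=\mathbb 1\{Y=j\}-\frac1{2n}-\theta_{0,j},$$
$$\phi_{t+1,j}=4\beta_t\,\psi\Big(\frac{\theta_{t,j}}{\beta_t}\Big)\Big[\psi\Big(\frac{\theta_{t,Y}}{\beta_t}\Big)-\frac1{2n}\sum_{k=1}^{2n}\psi\Big(\frac{\theta_{t,k}}{\beta_t}\Big)\Big]-\theta_{t+1,j}.$$
Then $\mathbb E\phi(\theta)=-\theta$, so $\theta^*=0$ and (A3) holds. Conditions (A1) and (A2) hold because $\|\phi(0)\|_\infty=\sigma_n=1$. Each gradient has at most $2n+1$ nonzero entries and $\ell_1$ norm at most $1+4(2+2+2)=25$.

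Let $O$ be the set of observed values of $Y$, so $|O|\le n$. We claim that $\hat\theta_{t,j}\ge\beta_t$ for $j\in O$, and $\hat\theta_{t,j}\le0$ otherwise. This is clear for $t=0$. If it holds for $t$, then
$$\hat\theta_{t+1,j}=4\beta_t\Big(1-\frac{|O|}{2n}\Big)\mathbb 1\{j\in O\},$$
so it holds for $t+1$. Finally, $\beta_T\ge1$. ∎

## Appendix B. Lemmas

### B.1. Smooth Pair Copulas

**Lemma 1.** *Assume (B1) and (B2). Let $e=(a,b;D)\in E_t$, $u=u_{a|D}$ and $v=u_{b|D}$. Let $u',v'\in[0,1]^n$ be measurable with respect to $\mathcal F_{D\cup a}$ and $\mathcal F_{D\cup b}$, respectively. Put*
$$\zeta=\|u'-u\|_n+\|v'-v\|_n,\qquad Q(\theta)=\mathbb P_n\ell_e(u',v';\theta),$$
$$\bar s=\mathbb P_ns_e(u,v;\theta_e^*),\qquad I_e=-\mathbb E\nabla_\theta^2\ell_e(U_{a|D},U_{b|D};\theta_e^*).$$
*There is $c_0>0$, depending only on $K$, such that the following hold with probability at least $1-Cd^{-3}$.*

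*(i) $Q(\theta_e^*)\ge\mathbb P_n\ell_e(u,v;\theta_e^*)-C\eta_t(\zeta^2+r^2)$.*

*(ii) If $r+\zeta\le c_0$, then $Q$ has a unique maximizer $\bar\theta$. It is interior and satisfies*
$$\|\bar\theta-\theta_e^*\|\le C(r+\eta_t\zeta+\zeta^2),\qquad\|I_e(\bar\theta-\theta_e^*)-\bar s\|\le C(\eta_t\zeta+\zeta^2+r^2).$$
*Moreover, $Q(\theta)-Q(\theta_e^*)\ge c\|\theta-\theta_e^*\|^2-C/n$ for all $\theta\in\Theta_e$ with $\|\theta-\bar\theta\|^2\le K/n$.*

*Proof.* Given $\mathcal F_{D\cup a}$, the vector $u'-u$ is fixed, and the $v_i$ are independent with densities $c_e(u_i,\cdot;\theta_e^*)$. Differentiate the identity $\int c_e(u,v;\theta)\,dv=1$ in $u$, and then in $\theta$. At $\theta_e^*$, using (4), this gives
$$\mathbb E[\partial_u\ell_e(u_i,v_i)\mid\mathcal F_{D\cup a}]=0,\qquad\mathbb E[\partial_us_e(u_i,v_i)\mid\mathcal F_{D\cup a}]=-\int s_e\,\partial_uc_e\,dv=O(\eta_t).\tag{10}$$
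By the conditional Hoeffding inequality, with probability at least $1-Cd^{-3}$,
$$|\mathbb P_n[\partial_u\ell_e\cdot(u'-u)]|\le C\eta_tr\zeta,\qquad\|\mathbb P_n[\partial_us_e\cdot(u'-u)]\|\le C(\eta_t+r)\zeta.$$
The same statements hold for the second argument, by conditioning on $\mathcal F_{D\cup b}$.

Expand $\ell_e$ and $s_e$ around $(u,v)$. The remainders are $O(\eta_t\zeta^2)$ by (4) and $O(\zeta^2)$ by (B1), respectively. This proves (i) and
$$\|\nabla Q(\theta_e^*)-\bar s\|\le C(\eta_t\zeta+\zeta^2+r^2).\tag{11}$$

With probability at least $1-Cd^{-3}$, Hoeffding's inequality and (B1) also give
$$\|\bar s\|\le Cr,\qquad\|\nabla^2Q(\theta)+I_e\|\le C(r+\zeta+\|\theta-\theta_e^*\|)\quad\text{for all }\theta.\tag{12}$$
By (B2), the eigenvalues of $I_e$ are at least $2/K$. So for small $c_0$ and $c_1<1/K$, the eigenvalues of $\nabla^2Q$ are at most $-1/K$ on the ball of radius $c_1$ around $\theta_e^*$.

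Next take a $\delta$-net of $\Theta_e$ whose size depends only on $K$ and $\delta$. Hoeffding's inequality on the net and Lipschitz continuity give
$$\sup_\theta|Q(\theta)-\mathbb E\ell_e(U_{a|D},U_{b|D};\theta)|\le C(\delta+r+\zeta),$$
with $C$ independent of $\delta$. Fix $\delta$ and $c_0$ small enough. By (B2), every maximizer of $Q$ then lies inside the ball of radius $c_1$. The maximizer is therefore unique and stationary.

Strong concavity gives
$$\|\bar\theta-\theta_e^*\|\le K\|\nabla Q(\theta_e^*)\|,\qquad Q(\bar\theta)-Q(\theta_e^*)\ge\|\bar\theta-\theta_e^*\|^2/(2K).$$
The first bound in (ii) follows from (11) and (12). The second follows by expanding $\nabla Q(\bar\theta)=0$ and using (11) and (12) again. The last claim follows because $Q(\theta)\ge Q(\bar\theta)-C\|\theta-\bar\theta\|^2$. ∎

**Lemma 2.** *Assume (B1). Let $(a|D)$ have level $t\ge1$ and chain $e_1,\dots,e_t$. Write $u_l=u_{a|D_l}$, $v_l=u_{b_l|D_{l-1}}$ and $\vartheta^*=(\theta_{e_l}^*)_{l\le t}$. Let $v_1',\dots,v_t'\in[0,1]^n$ be $\mathcal F_D$-measurable. For $\vartheta\in\prod_l\Theta_{e_l}$, put $u_0(\vartheta)=u_0$, $u_l(\vartheta)=h_{e_l}(u_{l-1}(\vartheta),v_l';\vartheta_l)$ and*
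$$W(\vartheta)=\|u_t(\vartheta)-u_t\|_n^2+\sum_{l\le t}\mathbb P_n\big[\ell_{e_l}(u_{l-1}(\vartheta),v_l';\vartheta_l)-\ell_{e_l}(u_{l-1},v_l;\vartheta_l^*)\big].$$
*With probability at least $1-2d^{-3}$, the following hold.*

*(a) For all $\vartheta$ with $\max_l\|\vartheta_l-\vartheta_l^*\|\le1/(2K)$,*
$$W(\vartheta)\le C\big[(1+H_t)tr^2+(n^{-1/2}+t/n)\|\vartheta-\vartheta^*\|_1\big].$$

*(b) For all $\vartheta$ with coordinates in $\omega_n\mathbb Z$,*
$$W(\vartheta)\le C\big[tr^2+n^{-1/2}\|\vartheta-\vartheta^*\|_1\big].$$

*Proof.* Fix $\vartheta$ and condition on $\mathcal F_D$. The variables $U_{ia}$ are then independent, with distribution functions $F_i$ and positive densities $f_i$. The $i$-th entry of $u_t$ is $F_i(U_{ia})$. The $i$-th entry of $u_t(\vartheta)$ is $G_i(U_{ia})$, where $G_i$ is a fixed composition of increasing diffeomorphisms of $[0,1]$. So $G_i$ is a distribution function with a density $g_i$. Since $\partial_uh_e=c_e$, the chain rule gives
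$$nW(\vartheta)=\sum_{i=1}^n\big[(G_i-F_i)^2+\ln(g_i/f_i)\big](U_{ia}).$$

Let $\alpha_i=\int\sqrt{f_ig_i}$. By the Cauchy–Schwarz inequality,
$$\sup|G_i-F_i|^2\le\Big(\tfrac12\int|g_i-f_i|\Big)^2\le1-\alpha_i^2.$$
As $xe^{1-x}\le1$, it follows that
$$\mathbb E\big[e^{nW(\vartheta)/2}\mid\mathcal F_D\big]\le\prod_i\alpha_ie^{(1-\alpha_i^2)/2}\le1.$$
Below, $m\le Kt$ is the dimension of $\vartheta$, and $\delta(\vartheta)=\|\vartheta-\vartheta^*\|_1$.

(b) The sum of $e^{-\sqrt n\,\delta(\vartheta)}$ over the lattice is at most $(2+2/(\sqrt n\,\omega_n))^m\le d^{Ct}$. By Markov's inequality, with probability at least $1-d^{-3}$,
$$\sum_\vartheta e^{nW(\vartheta)/2-\sqrt n\,\delta(\vartheta)}\le d^{Ct+3}.$$
Each term obeys the same bound, which proves (b).

(a) The function $\pi(\vartheta)=(\sqrt n/2)^me^{-\sqrt n\,\delta(\vartheta)}$ is a probability density on $\mathbb R^m$. So with probability at least $1-d^{-3}$, the integral of $e^{nW/2}\pi$ over $\prod_l\Theta_{e_l}$ is at most $d^3$.

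On this event, fix $\vartheta$ as in (a), and put $S=\exp\{C_1(1+H_t+\delta(\vartheta))\}$. Let $\mathcal B$ be the cube with center $\vartheta$ and half-width $\beta=n^{-1/2}(tS)^{-2}$. It lies in $\prod_l\Theta_{e_l}$ for large $n$. If $C_1$ is large enough, (4) shows that the numbers $\bar c_l=\sup c_{e_l}(\cdot,\cdot;\vartheta_l')\ge1$ have product at most $S$ for every $\vartheta'\in\mathcal B$.

Derivatives of $u_l(\cdot)$ in a direction of maximum norm at most one satisfy, entrywise,
$$|\dot u_l|\le\bar c_l|\dot u_{l-1}|+C,\qquad|\ddot u_l|\le\bar c_l|\ddot u_{l-1}|+C(1+\dot u_{l-1}^2).$$
On $\mathcal B$, this gives $|\dot u_l|\le CtS$, $|\ddot u_l|\le Ct^3S^3$ and $|\ddot W|\le Ct^4S^3$. The linear Taylor term averages to zero over $\mathcal B$. The average of $W$ over $\mathcal B$ is therefore at least $W(\vartheta)-C\beta^2t^4S^3\ge W(\vartheta)-C/n$.

By Jensen's inequality,
$$d^3\ge(2\beta)^m\inf_{\mathcal B}\pi\cdot e^{nW(\vartheta)/2-C}\ge(tS)^{-2m}\exp\big\{nW(\vartheta)/2-\sqrt n\,\delta(\vartheta)-m-C\big\}.$$
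Taking logarithms proves (a). ∎

### B.2. Gaussian Vines

In this subsection the vine is Gaussian, (B3) holds with $\eta_1<1$, and $d\to\infty$ with $d\le(1-\gamma)n$ for a fixed $\gamma>0$. Constants may also depend on $\gamma$.

Let $Z_j=\Phi^{-1}(U_j)$, and let $z_j\in\mathbb R^n$ be the corresponding data column. Write $\mathcal S_D$ for the span of $\{z_j:j\in D\}$, $G_I=(z_j^\top z_k)_{j,k\in I}$ for the Gram matrices, and $\langle x,y\rangle=\mathbb P_n(xy)$. Let $\mathrm{RSS}_{a|D}$ be the squared Euclidean norm of the residual of $z_a$ after projection on $\mathcal S_D$. Let $x_{a|D}$ be this residual scaled to $\|x_{a|D}\|_n=1$.

For $e=(a,b;D)\in E_t$, put
$$R_e=\langle x_{a|D},x_{b|D}\rangle,\qquad\chi_{a|D}=\frac{\mathrm{RSS}_{a|D}}{\operatorname{Var}(Z_a\mid\mathbf Z_D)},\qquad\nu=n-t+1,\qquad\mathcal G_e=\sigma(G_{D\cup a},G_{D\cup b}).$$
Classically [2, 7], $\chi_{a|D}\sim\chi^2_{n-|D|}$, and $R_e$ is distributed as the uncentered sample correlation of $\nu$ independent standard normal pairs with correlation $\theta_e^*$.

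Let $\Omega_I$ be the event that $\chi_{a|D}/(n-|D|)\in[1/2,2]$ for all conditional variables with $D\cup a\subset I$. It is determined by $G_I$. Bernstein's inequality and a union bound show that, with probability tending to one,
$$\Omega_{\{1,\dots,d\}}\text{ occurs},\qquad\max_j\big|\|z_j\|_n^2-1\big|\le Cr,\qquad\max_e|R_e-\theta_e^*|\le Cr.\tag{13}$$

**Lemma 3.** *Given $\mathcal G_e$, the density of $R_e$ on $(-1,1)$ is proportional to*
$$(1-x^2)^{(\nu-3)/2}e^{\kappa_ex},\qquad\kappa_e=\frac{\theta_e^*}{1-\theta_e^{*2}}\sqrt{\chi_{a|D}\,\chi_{b|D}}.$$
*On $\Omega_{D\cup a}\cap\Omega_{D\cup b}$, the variable $Y=R_e/(1-R_e^2)$ satisfies*
$$|\mathbb E[Y\mid\mathcal G_e]|\le C\eta_t,\qquad\mathbb E[|Y|^j\mid\mathcal G_e]\le C(\eta_t+1/n)\quad(2\le j\le24).$$

*Proof.* The matrix $G=G_{D\cup a\cup b}$ has Wishart density proportional to $(\det G)^{(\nu-3)/2}\exp\{-\operatorname{tr}(\Gamma^{-1}G)/2\}$, where $\Gamma$ is the covariance matrix of the $t+1$ variables. Conditioning on $\mathcal G_e$ fixes all entries except $G_{ab}=G_{ba}$. This entry is an affine function of $R_e$ with slope $(\mathrm{RSS}_{a|D}\mathrm{RSS}_{b|D})^{1/2}$. Moreover,
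$$\det G=\det G_D\cdot\mathrm{RSS}_{a|D}\mathrm{RSS}_{b|D}(1-R_e^2),$$
$$(\Gamma^{-1})_{ab}=-\frac{\theta_e^*}{1-\theta_e^{*2}}\{\operatorname{Var}(Z_a\mid\mathbf Z_D)\operatorname{Var}(Z_b\mid\mathbf Z_D)\}^{-1/2}.$$
This gives the conditional density.

In the rest of the proof, expectations are conditional on $\mathcal G_e$. On the stated event, $|\kappa_e|\le Cn\eta_t$. The logarithmic derivative of the density is $\kappa_e-(\nu-3)Y$. For $1\le j\le24$, integration by parts gives
$$\mathbb E\big[((\nu-3)Y-\kappa_e)Y^{j-1}\big]=(j-1)\,\mathbb E\Big[Y^{j-2}\frac{1+R_e^2}{(1-R_e^2)^2}\Big],$$
where the right side is zero for $j=1$. The boundary terms vanish because $\nu\ge\gamma n$ is large. The case $j=1$ gives $\mathbb EY=\kappa_e/(\nu-3)$.

The fraction on the right is at most $1+3Y^2$. For $j=24$ and $N=(\mathbb EY^{24})^{1/24}$, Hölder's inequality thus gives $(\nu-72)N^2\le|\kappa_e|N+23$. Hence $N\le C(\eta_t+n^{-1/2})$, which implies the remaining bounds. ∎

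**Lemma 4.** *With probability tending to one, (13) holds and*
$$|\hat\theta_e-R_e|\le C(\eta_tr+n^{-5/8})\qquad\text{for all }t\le d-1,\ e\in E_t.$$

*Proof. Step 1: a deterministic recursion.* Put $\hat x_{a|D}=\Phi^{-1}(\hat u_{a|D})$. For Gaussian pair copulas, (2) reads
$$\hat x_{a|D\cup b}=(\hat x_{a|D}-\hat\theta_e\hat x_{b|D})\big/\sqrt{1-\hat\theta_e^2}.$$
By induction, $\hat x_{a|D}=\lambda_{a|D}x_{a|D}+w_{a|D}$ with $w_{a|D}\in\mathcal S_D$, where
$$\lambda_{a|\emptyset}=\|z_a\|_n,\qquad\lambda_{a|D\cup b}=\lambda_{a|D}\sqrt{(1-R_e^2)/(1-\hat\theta_e^2)}.$$
Define
$$\Lambda_{a|D}=\|\hat x_{a|D}\|_n^2-1-2\ln\lambda_{a|D}\ \ge\ (\lambda_{a|D}-1)^2+\|w_{a|D}\|_n^2.\tag{14}$$

Fix $e=(a,b;D)\in E_t$ and drop $D$ and $e$ from the subscripts. Put $M=\Lambda_a+\Lambda_b$ and
$$V=\tfrac12(\|\hat x_a\|_n^2+\|\hat x_b\|_n^2),\qquad B=\langle\hat x_a,\hat x_b\rangle=\lambda_a\lambda_bR+\langle w_a,w_b\rangle.$$
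The objective $Q$ in (2) satisfies
$$-2Q(\theta)=\ln(1-\theta^2)+\frac{2\theta^2V-2\theta B}{1-\theta^2}.$$
Direct substitution gives $\Lambda_{a|D\cup b}-\Lambda_a=-2Q(\hat\theta)-\ln(1-R^2)$. Since $Q(\hat\theta)\ge Q(R)$, this difference is at most
$$\frac{2R^2V-2RB}{1-R^2}=\frac{R^2\{(\lambda_a-\lambda_b)^2+\|w_a\|_n^2+\|w_b\|_n^2\}-2R\langle w_a,w_b\rangle}{1-R^2}.$$
With $Y$ from Lemma 3, (14) now gives
$$0\le\Lambda_{a|D\cup b}\le\Lambda_a+\Xi,\qquad\Xi=2Y^2M-2Y\langle w_a,w_b\rangle,\qquad2|\langle w_a,w_b\rangle|\le M.\tag{15}$$

*Step 2: low levels.* On (13), $\Lambda_{a|\emptyset}\le2(\|z_a\|_n^2-1)^2\le Cr^2$ and $|\Xi|\le C(\eta_t+r)M$. Since $n^{1/4}r\to0$, iterating (15) gives $\Lambda_{a|D}\le Cr^2$ at all levels up to $n^{1/4}$.

*Step 3: all levels.* The estimates in a sub-vine are functions of its Gram matrix. So $\Lambda_a$, and the coefficients of $w_a$ in the basis $(z_j)_{j\in D}$, are functions of $G_{D\cup a}$. The same holds for $b$. Therefore $\Lambda_a$, $\Lambda_b$ and $\langle w_a,w_b\rangle$ are $\mathcal G_e$-measurable.

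On $\Omega_{D\cup a}\cap\Omega_{D\cup b}$, Lemma 3 gives
$$\mathbb E[\Xi^j\mid\mathcal G_e]\le C(\eta_t+1/n)M^j,\qquad1\le j\le12.$$
For $j=1$, this uses the bound on the signed conditional mean of $Y$. Expanding the twelfth power in (15), we obtain on the same event
$$\mathbb E[\Lambda_{a|D\cup b}^{12}\mid\mathcal G_e]\le\Lambda_a^{12}+C(\eta_t+1/n)(\Lambda_a^{12}+\Lambda_b^{12}).$$

Let $\mu_t$ be the maximum of $\mathbb E[\Lambda_{a|D}^{12}\mathbb 1_{\Omega_{D\cup a}}]$ over the conditional variables of level $t$. Since $\Omega_{D\cup a\cup b}\subset\Omega_{D\cup a}\cap\Omega_{D\cup b}\in\mathcal G_e$,
$$\mu_t\le\{1+C(\eta_t+1/n)\}\mu_{t-1},\qquad\mu_0\le C\,\mathbb E(\|z_1\|_n^2-1)^{24}\le Cn^{-12}.$$
Hence $\mu_t\le Cn^{-12}$ for all $t<d$. By Markov's inequality, the probability that $\Omega_{\{1,\dots,d\}}$ occurs and some $\Lambda_{a|D}$ exceeds $n^{-3/4}$ is at most $Cd^2n^{-3}\to0$.

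*Step 4: the estimates.* We work on the events of Steps 2 and 3. By (14),
$$|V-1|\le C\sqrt M,\qquad|B-R|\le C(|R|\sqrt M+M).$$
The equation $Q'(\hat\theta)=0$ is equivalent to
$$B-\hat\theta=\frac{2\hat\theta}{1+\hat\theta^2}(V-1).$$
For $|V-1|\le1/4$, it implies $|\hat\theta|\le2|B|$ and then $|\hat\theta-B|\le4|B||V-1|$. Consequently,
$$|\hat\theta-R|\le C\{(\eta_t+r)\sqrt M+M\}.$$
If $t\le n^{1/4}$, then $M\le Cr^2$. If $t>n^{1/4}$, then $\eta_t+r\le Cn^{-1/4}$ and $M\le2n^{-3/4}$. The claimed bound follows in both cases. ∎
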